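# Pseudo-Bayesian Robust PCA: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust PCA splits an $n\times n$ matrix into a low-rank part $Z$ and a sparse part $E$, ideally by minimizing $n\,\mathrm{rank}[Z]+\|E\|_0$. The main theorem of Oh, Matsushita, Kweon and Wipf asserts that their pseudo-Bayesian objective recovers this minimizer, when it is unique, as the noise variance vanishes. It also asserts that outlier variances can escape from zero. We show that the first assertion is false as stated, already for $n=3$, because the objective charges each outlier twice. We then prove two corrected forms from one elementary counting lemma. One keeps the objective and determines, up to ties, when cluster points of the estimates are correct. The other applies to every unique solution and replaces the objective by an upper bound used in the original update rules. In neither form can cluster points be replaced by limits. The second assertion is proved as stated, with explicit parameter ranges.

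## 1 INTRODUCTION

A few grossly wrong entries are enough to ruin a principal component analysis. Robust PCA (RPCA) therefore writes the data $Y\in\mathbb R^{n\times n}$ as a low-rank matrix plus a sparse matrix of outliers. For a weight $w\in\{1,2\}$, consider

$$K_w\triangleq\min_{Z+E=Y}J_w(Z,E),\qquad J_w(Z,E)\triangleq n\,\mathrm{rank}[Z]+w\|E\|_0, \tag{P$_w$}$$

where $\|\cdot\|_0$ counts nonzero entries. The canonical problem is $(\mathrm P_1)$. Its convex relaxation succeeds under incoherence conditions [2], [3], and non-convex surrogates aim to do without them.

One such surrogate is the pseudo-Bayesian (PB-RPCA) objective of Oh, Matsushita, Kweon and Wipf [1]. Their main theorem, [1, Proposition 2], makes one claim about global minima and one about local minima. Our aim is a short, self-contained proof. The global claim cannot be proved as printed, because it is false, so we prove corrected versions and show why the corrections are needed.

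Section 2 reviews earlier arguments, and Section 3 recalls the objective and the two claims. Section 4 states our results, Section 5 gives examples marking their limits, and the Appendix contains the proofs. The contributions are the following:

- We exhibit data satisfying the hypotheses of the global claim for which the PB-RPCA estimates converge to a non-solution of $(\mathrm P_1)$.
- We prove two corrected global statements using only eigenvalue thresholding and dimension counting. No limiting penalty has to be computed, and the rank-plus-sparsity hypothesis of [1] is not needed.
- We prove the local claim for every positive noise variance, uniformly in the outlier variances.

## 2 RECENT WORK

The only argument we know for the global claim is the sketch in [1]. It invokes the dual-space analysis of Wipf, Rao and Nagarajan [4], along with manipulations that are not displayed, to replace the objective by a sum of ranks. It then compares that sum with $J_1$. The replacement is the step that fails. From the comparison we borrow two ideas: a unique solution has no coordinate vector in its column or row space, and redundant outliers can be absorbed into the low-rank part.

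Reading off a rank from the coefficient of $\log\lambda$ is standard in this literature. Wipf [5] stated a global result for a model with one covariance matrix and deferred its proof. Xin and Wipf [6] treat affine rank minimization. Dai et al. [7] relate a variational autoencoder objective to unique solutions of $(\mathrm P_1)$. These results concern other objectives, and we use none of them. Our formulation through cluster points follows that of Zhao [8] and Krämer [9] for smooth rank surrogates.

Sets of low-rank plus sparse matrices need not be closed [10], and Tanner, Thompson and Vary [11] showed that this can make RPCA components diverge. Our last example is a quantitative instance of that phenomenon. It combines the familiar device of repeated squaring with an encoding of polynomial equations by matrix completion, in the spirit of Shitov [12].

## 3 THE PSEUDO-BAYESIAN OBJECTIVE

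**Basic Model:** As in [1, Proposition 2], the data are square. The parameters $\theta=(\Psi_c,\Psi_r,\Gamma)$ are two positive semi-definite $n\times n$ matrices and an $n\times n$ matrix of variances $\gamma_{ij}\ge0$. Let $\Gamma_{\cdot j}$, $\Gamma_{i\cdot}$ and $\bar\Gamma$ be the diagonal matrices formed from column $j$, row $i$ and all entries of $\Gamma$, respectively. Arrows denote column-wise vectorization. For $\lambda>0$ put

$$\Sigma_z=\Psi_r\otimes I+I\otimes\Psi_c,\qquad \Sigma_y=\Sigma_z+\bar\Gamma+\lambda I,$$

$$\Phi(\theta)=\sum_j\log\Big|I+\frac{2\Psi_c+\Gamma_{\cdot j}}{\lambda}\Big|+\sum_i\log\Big|I+\frac{2\Psi_r+\Gamma_{i\cdot}}{\lambda}\Big|.$$

After subtracting the constant $2n^2\log(\lambda/2)$, the objective [1, Eq. (14)] and the estimates [1, Eq. (16)] are

$$\mathcal L(\theta)=\vec y^{\top}\Sigma_y^{-1}\vec y+\Phi(\theta),\qquad \vec z=\Sigma_z\Sigma_y^{-1}\vec y,\qquad \vec e=\bar\Gamma\Sigma_y^{-1}\vec y. \tag{1}$$

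**The Two Claims:** In this notation, [1, Proposition 2] asserts the following.

- *Global claim.* Suppose $(\mathrm P_1)$ has a unique solution, and that it satisfies $\mathrm{rank}[Z]+\max_j\|e_{\cdot j}\|_0<n$ or the analogous row condition. Then the estimates at a global minimizer of $\mathcal L$ solve $(\mathrm P_1)$ in the limit $\lambda\to0$.
- *Local claim.* Suppose $Y$ has no zero entry, and let $\Omega$ be any index set. For a range of $\Psi_c,\Psi_r$, every $\Gamma$ with zero set $\Omega$ admits a feasible descent direction that moves variances away from zero.

**Joint Form:** For singular $A\succeq0$, we read $v^\top A^{-1}v$ as $v^\top A^\dagger v$ on the range of $A$ and as $+\infty$ elsewhere. Define

$$\mathcal G_w(\theta,Z,E)=\frac1\lambda\|Y-Z-E\|_{\mathcal F}^2+\sum_{i,j}\frac{e_{ij}^2}{\gamma_{ij}}+q_w(Z)+\Phi(\theta), \tag{2}$$

where

$$q_2(Z)=\vec z^{\top}\Sigma_z^{-1}\vec z,\qquad q_1(Z)=\mathrm{tr}[Z^\top\Psi_c^{-1}Z]+\mathrm{tr}[Z\Psi_r^{-1}Z^\top].$$

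Minimizing $\mathcal G_2$ is exactly PB-RPCA. Indeed, let $(A_1,A_2,A_3)=(\Sigma_z,\bar\Gamma,\lambda I)$ and $\vec x=\Sigma_y^{-1}\vec y$. Whenever $v_1+v_2+v_3=\vec y$,

$$\sum_k v_k^\top A_k^{-1}v_k=\vec y^{\top}\Sigma_y^{-1}\vec y+\sum_k(v_k-A_k\vec x)^\top A_k^{-1}(v_k-A_k\vec x).$$

So $\min_{Z,E}\mathcal G_2=\mathcal L$, attained only at the estimates in (1). The term $q_1$ is the upper bound on $q_2$ from which [1] derives its covariance updates [1, Eqs. (17), (22)].

Both functions $\mathcal G_w$ attain their minima, since they are lower semicontinuous with bounded sublevel sets. We write $(Z_\lambda,E_\lambda)$ for the estimates at any global minimizer. A *cluster point* is a limit of these pairs along some sequence $\lambda\to0$.

## 4 ANALYSIS OF THE PB-RPCA OBJECTIVE

**Double Counting:** Each dimension used inside a determinant of $\Phi$ costs about $\log(1/\lambda)$. An outlier variance appears in two determinants. Under $q_2$, however, a unit of rank can be supplied by $\Psi_c$ alone, which appears in only $n$ of the $2n$ determinants. The resulting trade-off is that of $J_2$. The sketch in [1, Eqs. (30), (31)] charges the rank in all $2n$ determinants, and the difference changes the answer.

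**Proposition 1.** *Let $Y$ have exactly $k$ nonzero entries, all in one row, where $n/2<k<n$. Then $(0,Y)$ is the unique solution of $(\mathrm P_1)$, and it satisfies the hypotheses of the global claim. Nevertheless, the PB-RPCA estimates converge to $(Y,0)$.*

The smallest instance has $n=3$ and $k=2$.

**Global Minima:** One can repair the claim by changing either the objective or the hypothesis. Under $q_1$ both covariances must account for $Z$, which restores the intended balance.

**Proposition 2.** *Suppose $(\mathrm P_1)$ has a unique solution $(Z_0,E_0)$.*

*(a) For $\mathcal G_1$, every cluster point of the estimates equals $(Z_0,E_0)$.*

*(b) For the PB-RPCA objective $\mathcal G_2$, the same holds if $(Z_0,E_0)$ is also the unique solution of $(\mathrm P_2)$. Conversely, if $(Z_0,E_0)$ does not solve $(\mathrm P_2)$, then it is not a cluster point.*

Part (b) leaves open only the case where $(Z_0,E_0)$ ties with another solution of $(\mathrm P_2)$. In both positive statements, the estimates converge to $(Z_0,E_0)$ whenever they stay bounded. The proofs of these statements are unchanged if (2) is minimized subject to $\|Z\|_{\mathcal F}\le B$, for any fixed $B\ge\|Z_0\|_{\mathcal F}$. Convergence is then automatic.

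**Local Minima:** The local claim needs no repair.

**Proposition 3.** *Let $\mu=\min_{i,j}|y_{ij}|$. The following hold for every $\Gamma$.*

*(a) If $0<\lambda<\mu^2/2$ and*
$$\|\Psi_c\|_2+\|\Psi_r\|_2<\lambda\big(\mu-\sqrt{2\lambda}\big)/\|Y\|_{\mathcal F},$$
*then $\partial\mathcal L/\partial\gamma_{ij}<0$ wherever $\gamma_{ij}=0$.*

*(b) For any $Y$ and $\lambda>0$, if $\Psi_c,\Psi_r\succeq(\lambda+\|Y\|_{\mathcal F}^2)I$, then some feasible descent direction in $\theta$ increases every zero entry of $\Gamma$.*

Part (a) is a quantitative form of the gradient calculation suggested in [1], and it moves $\Gamma$ alone. The original objective depends on $\Psi_c,\Psi_r,\lambda$ only through $\Psi_c+\frac\lambda2I$ and $\Psi_r+\frac\lambda2I$. Translating the range in (a) therefore also gives a range for zero noise variance.

## 5 EXAMPLES

### 5.1 A Heavily Corrupted Row

Suppose a row or column of $E_0$ has more than $n/2$ nonzero entries. Moving it into $Z_0$ raises the rank by at most one and so lowers $J_2$. By Proposition 2(b), the global claim fails for *every* such solution, although its hypothesis allows up to $n-\mathrm{rank}[Z_0]-1$ outliers in each row.

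For an instance without zero entries, take the $7\times7$ all-ones matrix and replace its first row by $(2,3,4,5,1,1,1)$. The all-ones choice of $Z$ gives $J_1=11$. Rank zero costs $49$, and rank two or more costs at least $14$. A rank-one $Z$ with at most four errors leaves one of the last six rows intact, so each of its rows is constant. The first row then uses all four errors, which forces $Z$ to be all ones. The solution of $(\mathrm P_1)$ is thus unique, but it has $J_2=15>14=J_2(Y,0)$.

### 5.2 Diverging Estimates

Proposition 2 cannot be strengthened to unconditional convergence.

**Proposition 4.** *For each $w\in\{1,2\}$ there is a matrix $Y$, with fewer than $n$ nonzero entries in each column, such that $(0,Y)$ is the unique solution of both $(\mathrm P_1)$ and $(\mathrm P_w)$, while the estimates for $\mathcal G_w$ have no cluster point.*

No other result depends on this example.

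## 6 CONCLUSION

In the small-noise limit, PB-RPCA gives outliers twice the weight intended in [1]. Once this is accounted for, the cluster points of its global minimizers can be identified by counting the eigenvalues and variances above a single threshold. The same count shows that the two-sided bound in the original update rules has the intended weighting. These results concern the objectives, and do not dispute the reported empirical performance of the algorithm.

## APPENDIX

### A Counting Lemma

When $\lambda<1$, write $t=\log(1/\lambda)$. We begin with an upper bound. Take any pair $(Z,E)$ with entries of magnitude at most $M$, where $M\ge1$. Choose

$$\Psi_c=ZZ^\top,\qquad \gamma_{ij}=e_{ij}^2,\qquad \Psi_r=\begin{cases}Z^\top Z,&w=1,\\0,&w=2.\end{cases}$$

The two middle terms of (2) total at most $\|E\|_0+2\,\mathrm{rank}[Z]$. The matrices $2\Psi_c+\Gamma_{\cdot j}$ and $2\Psi_r+\Gamma_{i\cdot}$ have norm $O(M^2)$, and their ranks total at most $\frac2wJ_w(Z,E)$. Hence

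$$\min\mathcal G_w\le\frac1\lambda\|Y-Z-E\|_{\mathcal F}^2+\frac2wJ_w(Z,E)\log\frac{M^2}{\lambda}+O(1), \tag{3}$$

with a constant depending only on $n$. A fixed solution of $(\mathrm P_w)$ therefore gives

$$\min\mathcal G_w\le\kappa t+O(1) \tag{4}$$

with $\kappa=2K_w/w$.

For a set $S$ of matrix positions, let $\mathcal C_j\subseteq\mathbb R^n$ be the space of vectors supported on $\{i:(i,j)\in S\}$. Define $\mathcal R_i$ likewise from row $i$. For subspaces $U,V\subseteq\mathbb R^n$ put

$$s_c=\sum_j\dim\frac{U+\mathcal C_j}{U},\qquad s_r=\sum_i\dim\frac{V+\mathcal R_i}{V}.$$

**Lemma 1.** *Suppose (4) holds for some constant $\kappa$. Every sequence $\lambda\to0$ has a subsequence for which there are $U,V,S$ with*

$$n(\dim U+\dim V)+s_c+s_r\le\kappa, \tag{5}$$

*and orthogonal projectors $P_\lambda,Q_\lambda$ converging to those onto $U^\perp,V^\perp$, such that:*

1. *$Z_\lambda+E_\lambda\to Y$, and the entries of $E_\lambda$ outside $S$ tend to zero;*
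2. *if $w=1$, then $P_\lambda Z_\lambda\to0$ and $Z_\lambda Q_\lambda\to0$;*
3. *if $w=2$, then $P_\lambda Z_\lambda Q_\lambda\to0$.*

*Proof.* Use the threshold $\tau=t^{-2}$, for which $\tau t\to0$ and $\log(\tau/\lambda)=t-o(t)$. At the minimizer, let $P_\lambda$ and $Q_\lambda$ project onto the eigenspaces of $\Psi_c$ and $\Psi_r$ with eigenvalues below $\tau$. Let $S=\{(i,j):\gamma_{ij}\ge\tau\}$. Pass to a subsequence on which $S$ is constant and both projectors converge. This defines $U$ and $V$.

All terms of (2) are non-negative, so each is $O(t)$. Thus $\|Y-Z_\lambda-E_\lambda\|_{\mathcal F}^2=O(\lambda t)$, and $e_{ij}^2=O(\tau t)$ outside $S$. This proves item 1. The eigenvalues of $\Sigma_z$ are the pairwise sums of those of $\Psi_c$ and $\Psi_r$. Expanding in eigenvectors therefore gives

$$\|P_\lambda Z\|_{\mathcal F}^2+\|ZQ_\lambda\|_{\mathcal F}^2\le\tau q_1(Z),\qquad \|P_\lambda ZQ_\lambda\|_{\mathcal F}^2\le2\tau q_2(Z),$$

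which proves items 2 and 3.

Let $D_j$ be the orthogonal projector onto $\mathcal C_j$. Then

$$2\Psi_c+\Gamma_{\cdot j}\succeq\tau\,(I-P_\lambda+D_j).$$

The matrix in parentheses converges to a positive semi-definite matrix with range $U+\mathcal C_j$. Hence $\dim(U+\mathcal C_j)$ of its eigenvalues eventually exceed a positive constant. The $j$-th column term of $\Phi$ is therefore at least $\dim(U+\mathcal C_j)\,t-o(t)$. The row terms are treated in the same way. Summing and comparing with (4) gives (5). $\square$

### Proof of Proposition 1

The pair $(0,Y)$ has $J_1=k<n$, while every $Z\ne0$ costs at least $n$. It is thus the unique solution, and its rank plus its largest column sparsity equals $1<n$.

Since $K_2\le J_2(Y,0)=n$, Lemma 1 applies with $w=2$ and $\kappa=n$. Suppose $U=V=\{0\}$. Then eventually $P_\lambda=Q_\lambda=I$, so $Z_\lambda\to0$ and $E_\lambda\to Y$. This gives $s_c+s_r=2|S|\ge2k>n$, contradicting (5).

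Consequently (5) forces $\dim U+\dim V=1$ and $s_c=s_r=0$. One of $U,V$ is zero, so one of $s_c,s_r$ equals $|S|$. Hence $S$ is empty and $(Z_\lambda,E_\lambda)\to(Y,0)$ along the subsequence. Every sequence $\lambda\to0$ has such a subsequence, which proves convergence. $\square$

### Proof of Proposition 2

First, *neither the column space nor the row space of $Z_0$ contains a coordinate vector.* If the column space contained the $i$-th one, moving row $i$ of $Z_0$ into $E_0$ would lower the rank by one and create at most $n$ outliers. This contradicts uniqueness. The row space is handled by transposition.

Let $(Z,E)$ be a cluster point. Apply Lemma 1 with $\kappa=2K_w/w$ to a sequence along which the estimates converge to it. Then $Z+E=Y$, and $E$ is supported on $S$.

**Part (a).** Here the columns of $Z$ lie in $U$ and its rows lie in $V$. By (5), after transposing if necessary, $n\dim U+s_c\le\kappa/2$.

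For each $j$, choose coordinate vectors in $\mathcal C_j$ that form a basis of $(U+\mathcal C_j)/U$. The chosen positions form a set $T\subseteq S$ with $|T|=s_c$. There is a unique matrix $A$ with columns in $U$ such that $E-A$ is supported on $T$, and

$$K_1\le J_1(Z+A,E-A)\le n\dim U+|T|\le\kappa/2. \tag{6}$$

Since $\kappa/2=K_1$, equality holds throughout. Uniqueness gives $(Z+A,E-A)=(Z_0,E_0)$. Moreover, $U$ is the column space of $Z_0$ and $T$ is the support of $E_0$, *whichever bases were chosen*.

Now $U$ contains no coordinate vector, so any given position of $S$ can be included in some choice of $T$. Hence $S=T$. Then $E$ is already supported on $T$, so $A=0$ and $(Z,E)=(Z_0,E_0)$.

**Part (b).** Here $ZV^\perp\subseteq U$. Let $\mathcal N$ be the space of matrices $A$ supported on $S$ with $AV^\perp\subseteq U$. Let $\mathcal N_c\subseteq\mathcal N$ consist of those with columns in $U$, and $\mathcal N_r\subseteq\mathcal N$ of those with rows in $V$. Counting by columns and by rows gives

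$$\dim\mathcal N_c=|S|-s_c,\qquad\dim\mathcal N_r=|S|-s_r.$$

By Gaussian elimination, some $A\in\mathcal N$ agrees with $E$ in at least $\dim\mathcal N$ positions of $S$. Put $Z'=Z+A$, so that $Z'V^\perp\subseteq U$. Then

$$\begin{aligned}K_2\le J_2(Z',E-A)&\le n\big(\dim(Z'V^\perp)+\dim V\big)+2\big(|S|-\dim\mathcal N\big)\\&\le n(\dim U+\dim V)+s_c+s_r\le\kappa.\end{aligned} \tag{7}$$

Since $\kappa=K_2$, equality holds throughout. Thus $(Z',E-A)$ solves $(\mathrm P_2)$, $Z'V^\perp=U$, and $\mathcal N=\mathcal N_c=\mathcal N_r$. As $A\in\mathcal N_r$ annihilates $V^\perp$, also $ZV^\perp=U$. So $U$ lies in the column spaces of both $Z$ and $Z'$.

Suppose $A$ has a nonzero entry $a_{ij}$. Zeroing all columns but the $j$-th preserves membership in $\mathcal N_c=\mathcal N_r$, and so does zeroing all rows but the $i$-th. The resulting matrix has a single nonzero entry, so $U$ contains a coordinate vector. We conclude that $A=0$ whenever $Z'=Z_0$ or $Z=Z_0$.

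If $(Z_0,E_0)$ uniquely solves $(\mathrm P_2)$, then $Z'=Z_0$, and hence $(Z,E)=(Z_0,E_0)$. Conversely, if $(Z,E)=(Z_0,E_0)$, then this pair equals $(Z',E-A)$ and solves $(\mathrm P_2)$. $\square$

### Proof of Proposition 3

Let $\vec x=\Sigma_y^{-1}\vec y$, so that $\|\vec x\|_2\le\|Y\|_{\mathcal F}/\lambda$.

**Part (a).** If $\gamma_{ij}=0$, coordinate $(i,j)$ of the equation $\Sigma_y\vec x=\vec y$ gives

$$\lambda|x_{ij}|\ge|y_{ij}|-\big(\|\Psi_c\|_2+\|\Psi_r\|_2\big)\|\vec x\|_2>\sqrt{2\lambda}.$$

Therefore

$$\frac{\partial\mathcal L}{\partial\gamma_{ij}}=-x_{ij}^2+\big[(2\Psi_c+\Gamma_{\cdot j}+\lambda I)^{-1}\big]_{ii}+\big[(2\Psi_r+\Gamma_{i\cdot}+\lambda I)^{-1}\big]_{jj}\le-x_{ij}^2+\frac2\lambda<0.$$

**Part (b).** Differentiate in the direction $-\theta$. The data term contributes

$$\vec x^{\top}(\Sigma_y-\lambda I)\vec x\le\vec y^{\top}\Sigma_y^{-1}\vec y\le\tfrac12.$$

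Each of the $2n$ determinant terms contributes $-\mathrm{tr}[(B+\lambda I)^{-1}B]$ for some $B\succeq2\lambda I$, which is at most $-2n/3$. The total is negative. It remains negative after a small positive constant is added to every $\Gamma$-component of the direction. The new direction is feasible and increases every zero variance. $\square$

### Proof of Proposition 4

Put $r=33$, $p=94$ and $d=2^{30}$.

**A nearly solvable completion problem.** Name the coordinate vectors of $\mathbb R^r$ as $u,v,\delta_0,\dots,\delta_{30}$. With $k$ ranging over $0,\dots,29$, let $A$ have the rows

$$h=u+\sum_{i=0}^{30}x_i\delta_i,\qquad l_k=u+\delta_k+\xi_kv,$$

and let $B$ have the columns

$$a_k=\alpha_ku-\delta_k-v,\qquad b_k=\beta_k\delta_k-\delta_{k+1}-v,\qquad c=\eta\delta_0.$$

Form the partial matrix $X=\begin{bmatrix}I_r&B\\A&C\end{bmatrix}$, and append zero rows to make it $p\times p$. All constant entries are prescribed, and so are

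$$x_{30}=0,\qquad C_{h,a_k}=C_{h,b_k}=C_{l_k,b_k}=0,\qquad C_{l_k,a_k}=-1,\qquad C_{h,c}=1.$$

The remaining entries are free. A completion of rank at most $r$ must satisfy $C=AB$, which forces

$$x_k=\alpha_k=\xi_k=\beta_k,\qquad x_{k+1}=x_k^2,\qquad \eta x_0=1.$$

These equations contradict $x_{30}=0$, so there is no such completion. However, for $M\ge1$, solving them with $\eta=M$ gives a rank-$r$ matrix $X_M$ with entries $O(M)$. Its only error in a prescribed position is $x_{30}=M^{-d}$.

**The data.** Let $N$ be a large multiple of $2r$, and repeat each row and column of $X$ exactly $N$ times. Append $p^2N$ further rows and columns. In the new diagonal block prescribe $H=WW^\top$, where $W$ is a $p^2N\times r$ Vandermonde matrix with distinct positive nodes. All entries and all $r\times r$ minors of $H$ are nonzero. Leave the two off-diagonal blocks free.

There are now $mN^2$ prescribed nonzero entries, where $m$ is independent of $N$ and $p^4\le m\le p^4+p^2$. Fill each free position $(i,j)$ with $1/(i+j)$, and recall that every minor of this Cauchy matrix is nonzero. Finally, pad with prescribed zeros to obtain a matrix $Y$ of order

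$$n=w\big(m-\tfrac12\big)N^2/r.$$

For large $N$ this exceeds $(p+p^2)N$, so each column has fewer than $n$ nonzero entries.

**Uniqueness.** Let $Z$ have rank $\rho\ge1$, and put $\Delta=\|Y\|_0-\|Y-Z\|_0$. It suffices to show that

$$\Delta<\frac{n\rho}{w}=\frac\rho r\big(m-\tfrac12\big)N^2. \tag{8}$$

Here $\Delta$ equals $mN^2$, plus the number of free positions where $Z$ agrees with $Y$, minus the number of prescribed positions where they disagree. Since $\Delta\le(p+p^2)^2N^2$, we need only consider $\rho$ below a bound independent of $N$.

By the Kővári–Sós–Turán theorem [13], for fixed $k$, a subset of a $\nu\times\nu$ grid containing no product of $k$ rows and $k$ columns has $O(\nu^{2-1/k})$ elements. The free positions of agreement contain no such product with $k=\rho+1$, so they number $o(N^2)$, uniformly in $Z$. There are three cases.

- If $\rho>r$, then $\Delta\le(m+o(1))N^2$.
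- If $\rho=r$, every choice of one copy of each row and column of $X$ meets a prescribed disagreement. Each position occurs in a fraction $N^{-2}$ of these choices, so there are at least $N^2$ disagreements. Thus $\Delta\le(m-1+o(1))N^2$.
- If $\rho<r$, the same theorem shows that $Z$ agrees with $H$ in only $o(N^2)$ positions. Thus $\Delta\le(p^2+o(1))N^2$.

Each case gives (8) for large $N$, which we now fix. So $(0,Y)$ uniquely solves both $(\mathrm P_w)$ and $(\mathrm P_1)$, and $K_w=w\|Y\|_0$.

**Divergence.** Repeat the rows and columns of the rank-$r$ factors of $X_M$, append $W$ and $W^\top$, and pad with zeros. The product is a rank-$r$ matrix $Z$ with entries $O(M)$ that matches all prescribed entries of $Y$ to within $M^{-d}$. Let $E$ equal $Y-Z$ on the free positions and zero elsewhere. Then

$$\frac2wJ_w(Z,E)\le2\|Y\|_0-N^2,\qquad\|Y-Z-E\|_{\mathcal F}^2=O(M^{-2d}).$$

Taking $M=\lambda^{-1/(2d)}$ and applying (3) gives (4) with

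$$\kappa=\Big(1+\frac1d\Big)\big(2\|Y\|_0-N^2\big)<2\|Y\|_0=\frac{2K_w}{w}.$$

The strict inequality holds because $2\|Y\|_0/N^2\le2(p+p^2)^2<d$.

If the estimates had a cluster point, Lemma 1 would apply with this $\kappa$. The derivations of (6) and (7) do not use the value of $\kappa$, so they would give $\kappa\ge2K_w/w$, a contradiction. $\square$
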